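# The recursive Nadaraya–Watson estimator where there are no data: Lipschitz extension and reflection of the derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the derivative of the recursive Nadaraya–Watson estimator outside the support of the design, where the estimator converges almost surely to a random smooth function. For an arbitrary compactly supported design, we give a necessary and sufficient condition for this limit to be a Lipschitz extension of the regression function. For doubling designs, an integral test decides whether the derivative is bounded uniformly in space and in the sample size. On a union of intervals with bandwidth $n^{-\alpha}$, this happens exactly when $\alpha<1/3$, while the derivative of the non-recursive Gaussian estimator explodes in the gaps. At the edge of a gap, the limiting slope is $-\alpha/(1-\alpha)$ times the true one, whatever the kernel, and its fluctuations are Gaussian.

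## 1. Introduction

In environmental monitoring, the derivative of a fitted curve often serves as an alarm. Bercu, Capderou and Durrieu (2016) differentiate the recursive Nadaraya–Watson estimator to measure how fast oysters open and close, large velocities being a sign of stress. With bandwidth $n^{-\alpha}$, they prove strong consistency for $\alpha<1/3$ and asymptotic normality for $1/5<\alpha<1/3$, at each fixed point where the design density is positive. Field records have holes, however, and a Gaussian kernel returns a velocity everywhere. What does the estimator report where no observation can fall? Can a hole alone produce arbitrarily large velocities?

The recursive estimator goes back to Ahmad and Lin (1976). Its consistency was studied by Devroye and Wagner (1980), Greblicki and Pawlak (1987), and Amiri, Crambes and Thiam (2014). For non-recursive smoothers, isolated zeros of the density are treated by Hengartner and Linton (1996), Hall et al. (1997) and Gaïffas (2005). Singular designs are treated by Schafgans and Zinde-Walsh (2026), and uniform convergence of derivatives along a manifold by Bae and Polonik (2026). These results concern points of the support. Outside it, the regression function is not identified without further assumptions (Pfister and Bühlmann 2024), and we know of no description of what the recursive estimator does there.

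We show that it performs a Lipschitz extension. Adding kernels of decreasing widths creates a polynomial tail, so the ratio of the expected numerator and denominator behaves like the inverse distance weighting of Shepard (1968). Extension by averaging at the scale of the distance to a set is due to Whitney (1934). It was developed for doubling spaces by Lee and Naor (2005), and Bruè, Di Marino and Stra (2021) give a version that averages against a doubling measure. Our deterministic bound (A.6) is of this classical type. The new results are the exact conditions under which such an extension survives random sampling and noise, and the limit laws at the edge of a gap.

Section 2 defines the limit, Section 3 states the results, and Section 4 applies them to designs with gaps. The proofs occupy Appendices A, B and C.

## 2. The estimator outside the support

Consider the model
$$Y_n=f(X_n)+\varepsilon_n,$$
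where the $X_n$ are independent with common law $\mu$. We only require $\mu$ to have compact support $S\subset\mathbb R^d$. Let $\delta(x)$ be the distance from $x$ to $S$, and $x^*$ a nearest point of $S$. Fix $0<\alpha<1$ and put
$$h_n=n^{-\alpha},\qquad h_\infty=0,\qquad q=1/\alpha .$$
The recursive estimator is $\widehat f_n=N_n/D_n$, where
$$N_n=\sum_{k=1}^nY_kw_k,\qquad D_n=\sum_{k=1}^nw_k,\qquad w_k(x)=\frac1{h_k}K\Big(\frac{x-X_k}{h_k}\Big).$$
We keep the factor $1/h_k$ in every dimension, so that the thresholds below do not depend on $d$.

Under the assumptions of Section 3, the series $N_\infty$ and $D_\infty$ converge almost surely, with all their derivatives, uniformly on each set $\{\delta\ge r\}$ with $r>0$. We define
$$\widehat f_\infty=N_\infty/D_\infty\ \text{ outside } S,\qquad \widehat f_\infty=f\ \text{ on } S .$$
Outside $S$, this limit remains random, since the first observations are never forgotten. The way its two pieces join is governed by the potentials
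$$P(x)=\int\frac{\mu(dz)}{|x-z|^{q}},\qquad Q(x)=\int\frac{\mu(dz)}{|x-z|^{q+1}}.$$
Up to an error of at most one, $P(x)$ is the expected number of indices $k$ such that $|x-X_k|\le h_k$. It is the total sample size that the point $x$ will ever see.

## 3. Theoretical results

We work under the following assumptions.

- $(\mathcal A_1)$ The kernel $K$ is a symmetric, strictly positive Schwartz function, for example the Gaussian density.
- $(\mathcal A_2)$ The function $f$ is Lipschitz on $\mathbb R^d$.
- $(\mathcal A_3)$ The errors are independent, identically distributed and independent of the design. They are centered, with variance $0<\sigma^2<\infty$ and $\mathbb E|\varepsilon_1|^{q}<\infty$.

The first theorem needs no regularity of the design.

**Theorem 3.1.** *Under $(\mathcal A_1)$ and $(\mathcal A_3)$, the following are equivalent.*

1. *For every Lipschitz function $f$, the limit $\widehat f_\infty$ is almost surely Lipschitz on bounded sets.*
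2. *There are constants $A,M>0$ such that*
$$P(x)\le A\,\delta(x)\,Q(x)\quad\text{whenever } 0<\delta(x)\le1,\tag{3.1}$$
$$\int_{\{0<\delta\le1\}}\exp\big(-M\delta(x)^2P(x)\big)\frac{dx}{\delta(x)^d}<\infty .\tag{3.2}$$

Condition (3.1) says that the observations seen from $x$ are nearby. Condition (3.2) says that they are numerous enough to average out the noise in a derivative, with $\delta^2P$ playing the role of $nh_n^3$.

The second theorem concerns the whole sequence. We call $\mu$ *$s$-doubling* if
$$\mu(B(z,R))\le C(R/r)^s\mu(B(z,r))\qquad(z\in S,\ 0<r\le R).$$

**Theorem 3.2.** *Suppose that $(\mathcal A_1)$–$(\mathcal A_3)$ hold and that $\mu$ is $s$-doubling for some $s<q$. Let $V$ be a bounded neighborhood of $S$. If, for some $M>0$,*
$$\int_0^1\!\!\int_S\exp\big(-Mr^{2-q}\mu(B(z,r))\big)\frac{\mu(dz)\,dr}{r\,\mu(B(z,r))}<\infty,\tag{3.3}$$
*then almost surely $\widehat f_n\to\widehat f_\infty$ uniformly on $V$, and*
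$$\sup_{n\ge1}\ \sup_{x\in V}|\nabla\widehat f_n(x)|<\infty .\tag{3.4}$$
*If the integral diverges for every $M$, the supremum in (3.4) is almost surely infinite.*

*Proof of Theorems 3.1 and 3.2.* See Appendix A for sufficiency and Appendix B for necessity. ∎

**Remark 3.1.** For the Gaussian kernel, the positive statements hold on all of $\mathbb R^d$. The moment of order $q$ is not used for necessity, and we do not claim that this order is minimal.

Now let $d=1$, and suppose that $0\in S$ and $S\cap(-r_0,0)=\emptyset$ for some $r_0>0$. Put
$$\kappa=\int_0^\infty u^qK(u)\,du,\qquad J_0=\int_0^\infty u^{q+1}K(u)^2du,\qquad J_1=\int_0^\infty u^{q+3}K'(u)^2du,$$
$$\tau^2=\frac q{\kappa^2}\Big(\frac{J_1}{q+3}-\frac{qJ_0}{q+1}\Big).$$

**Theorem 3.3.** *Suppose that $(\mathcal A_1)$–$(\mathcal A_3)$ hold and that $f$ has a right derivative $f'(0)$ at the origin.*

*(i) If $\mu([0,r])\sim br^s$ as $r\downarrow0$, with $b,s>0$, and if $\alpha<1/(s+2)$, then*
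$$\lim_{\delta\downarrow0}\widehat f_\infty^{\,\prime}(-\delta)=-\frac{\alpha s}{1-\alpha s}f'(0)\qquad\text{a.s.}$$

*(ii) Suppose that, on $[0,r_0]$, $f$ is $C^2$ and $\mu$ has a Lipschitz density $g$ with $g(0)>0$. If $1/5<\alpha<1/3$, then as $\delta\downarrow0$,*
$$\delta^{(3-q)/2}\Big(\widehat f_\infty^{\,\prime}(-\delta)+\frac\alpha{1-\alpha}f'(0)\Big)\xrightarrow{\ \mathcal D\ }\mathcal N\Big(0,\frac{\tau^2\sigma^2}{g(0)}\Big).$$

*Proof.* See Appendix C. ∎

**Remark 3.2.** The normalization in (ii) equals $\sqrt{nh_n^3}$ when $h_n=\delta$. The two theorems of Bercu, Capderou and Durrieu thus have spatial counterparts, with the same ranges of $\alpha$, in which approaching the edge replaces increasing the sample size. The limiting slope, however, has the opposite sign.

## 4. Designs with gaps

**Corollary 4.1.** *In the setting of Theorem 3.2, suppose also that $\mu(B(z_0,r))\le Cr^s$ for some $z_0\in S$ and all $r>0$. Then (3.4) holds almost surely if $\alpha<1/(s+2)$, and fails almost surely otherwise.*

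*Proof.* Doubling gives $\mu(B(z,r))\ge cr^s$ for $z\in S$ and $r\le1$, so (3.3) holds when $q>s+2$. When $q\le s+2$, the ball $B(z_0,r)$ contributes at least $c_M/r$ to the inner integral. ∎

The corollary covers densities bounded above and below on a compact $s$-dimensional submanifold. It also covers such densities on a finite union of nondegenerate intervals. In that case $s=1$, and the condition is exactly $\alpha<1/3$.

**The non-recursive estimator.** Keep this last design, with a gap $(a,b)$, the Gaussian kernel and $\alpha<1/3$, but give all observations the bandwidth $h_n$. Fix $a<x<(a+b)/2$. The number of observations in $[a-h_n^2,a]$ tends to infinity in probability, and each has a weight within a constant factor of the largest possible one. For any $r>0$, the observations outside $[a-r,a]$ then have total relative weight $O(ne^{-c/h_n^2})$.

This estimator therefore tends in probability to $f(a)$ on the left half of the gap, and likewise to $f(b)$ on the right half. If $f(a)\ne f(b)$, the supremum of its absolute derivative tends to infinity in probability. It reports a sudden movement in the middle of the hole, while the recursive estimator does not.

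**The reflected slope.** Recursion has its own, bounded, artifact. With $\alpha=0.32$, the value selected by Bercu, Capderou and Durrieu, the limiting velocity just inside a gap is $-8/17$ times the true velocity at its edge. An opening is continued as a closing.

**A critical design.** The integral test is finer than any condition on exponents. Let $q>3$, and let $\mu$ have a positive continuous density on $(0,1]$, with $\mu([0,r])\asymp r^{q-2}(\log\log(1/r))^\gamma$ near zero. Then
$$P(-\delta)\asymp\delta Q(-\delta)\asymp\delta^{-2}(\log\log(1/\delta))^\gamma,$$
so the equivalent statements of Theorem 3.1 hold exactly when $\gamma\ge1$.

## Appendix A. Proofs of the Lipschitz bounds

The letters $c,C$ denote positive deterministic constants that may change from line to line.

### Kernel sums

Fix $m=q+3$ and put $\beta_k(r)=h_k^{m-1}(h_k+r)^{-m}$ for $r>0$. We have $\beta_k(r)\le\min(1/h_k,\,1/r,\,h_k/r^2)$. Splitting the sums at $k=r^{-q}$ gives
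$$\sum_kh_k\beta_k(r)\le Cr^{-q},\qquad\sum_k\beta_k(r)\le Cr^{-q-1},\qquad\sum_k\beta_k(r)^2\le Cr^{-q-2}.\tag{A.1}$$
For $1\le n\le\infty$, let $G_n(y)=\sum_{k\le n}h_k^{-1}K(y/h_k)$. If $r=h_n+|y|$ is positive and stays bounded, then
$$G_n(y)\asymp r^{-q-1},\qquad|\nabla G_n(y)|\le Cr^{-q-2}.\tag{A.2}$$
The upper bounds follow from (A.1), because $h_k+|y|\ge(h_k+r)/2$ for $k\le n$. For the lower bound, keep the terms $k\le r^{-q}$ when $r\le1$, and the first term otherwise.

### Nets

For $t=(x,h)$ with $h\ge0$, set
$$\rho(t)=h+\delta(x),\qquad P(t)=\int\frac{\mu(dz)}{(h+|x-z|)^q},\qquad Q(t)=\int\frac{\mu(dz)}{(h+|x-z|)^{q+1}}.$$
By (A.2), $\mathbb ED_n(x)\asymp Q(x,h_n)$ for bounded $x$. Write $|t-t'|=|x-x'|+|h-h'|$. The triangle inequality gives
$$P(t')\ge\big(1+|t-t'|/\rho(t)\big)^{-q}P(t),\tag{A.3}$$
and the same holds for $Q$ with exponent $q+1$.

We prove both theorems together, using the index set
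$$\mathcal T=\{(x,0):0<\delta(x)\le1\}\ \text{ for Theorem 3.1},\qquad \mathcal T=\{t:0<\rho(t)\le1\}\ \text{ for Theorem 3.2}.$$
On either set, $P\ge c$ and $\rho Q\le P$.

Call $t$ and $t'$ *$\Lambda$-close* if $|t-t'|\le\Lambda\min(\rho(t),\rho(t'))$. Each of $\rho,P,Q$ takes comparable values at such points. A *$\Lambda$-net* is a maximal set $\mathcal W\subset\mathcal T$ in which no two distinct points are $\Lambda$-close. By comparing volumes, a net has at most $Cr^{-d-1}$ points with $\rho\ge r$. Likewise, for fixed $\Lambda'$, each point is $\Lambda'$-close to a bounded number of net points.

Consider the conditions
$$\text{(H1)}\quad P\le A\rho Q\ \text{ on }\mathcal T\text{ for some }A,\qquad\qquad\text{(H2)}\quad\sum_{t\in\mathcal W}e^{-M\rho(t)^2P(t)}<\infty\ \text{ for some }M .$$

**Lemma A.1.** *For any net, in the setting of Theorem 3.1, (H1) is (3.1) and (H2) is equivalent to (3.2). In the setting of Theorem 3.2, (H1) holds, $P\ge c\rho^{s-q}$, and (H2) is equivalent to (3.3).*

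*Proof.* We have $h+|x-z|\asymp\rho+|x^*-z|$ for $z\in S$. If $\mu$ is $s$-doubling with $s<q$, summation over dyadic annuli gives
$$P\asymp\rho Q\asymp\rho^{-q}\mu(B(x^*,\rho))\ge c\rho^{s-q}.$$

Let $\nu=\delta(x)^{-d}dx$ in the first setting. In the second, let $\nu=\mu(dz)\,dr/(r\mu(B(z,r)))$ on $S\times(0,1]$. The points that are $\Lambda$-close to a given $t\in\mathcal T$ have $\nu$-measure at most $C_\Lambda$. Those that are $6$-close have measure at least $c$. For this lower bound, use the ball of radius $\delta(x)/4$ about the midpoint of $[x,x^*]$ in the first setting, and $B(x^*,\rho)\times[\rho/2,\rho]$ in the second.

Since $\rho^2P$ is comparable at close points, covering and bounded overlap show that (H2) holds if and only if $\int e^{-M\rho^2P}d\nu<\infty$ for some $M$. ∎

### Fluctuations

For $t\in\mathcal T$, let $\Delta(t)$ be the supremum of
$$|U_n(x')-\mathbb EU_n(x')|+\rho(t)\,|\nabla U_n(x')-\mathbb E\nabla U_n(x')|$$
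over $U\in\{N,D\}$ and all $x'$ and $n\le\infty$ with $|(x',h_n)-t|\le\rho(t)/4$.

**Lemma A.2.** *Let $\mathcal W\subset\mathcal T$ be countable and let $M>0$ satisfy $\sum_{\mathcal W}e^{-M\rho^2P}<\infty$. Almost surely, for all but finitely many $t\in\mathcal W$,*
$$\Delta(t)\le C(M+\sqrt M)\,P(t),\tag{A.4}$$
*where $C$ does not depend on $M$.*

*Proof.* We treat $N$, since $D$ is the case $Y_k=1$. We use the following consequence of Pinelis (1994, Theorem 3.4). If $\xi_k$ are independent centered vectors in a separable Hilbert space, with $\|\xi_k\|\le b$ and $\sum\mathbb E\|\xi_k\|^2\le v$, then
$$\mathbb P\Big(\sup_n\Big\|\sum_{k\le n}\xi_k\Big\|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2v+2by/3}\Big).\tag{A.5}$$

Fix $t=(x,h)$. Regard $\phi_k(y)=w_k(x+\rho y)$ as an element of the Sobolev space $H^\ell(B(0,1/4))$, with integer $\ell>d/2+1$. Its norm dominates the $C^1$ norm up to a constant.

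Only the indices with $h_k\ge h-\rho/4$ enter $\Delta(t)$, and we restrict all sums to them. Put $r_k=h+|x-X_k|\ge\rho$. For $|y|\le1/4$, we have $h_k+|x+\rho y-X_k|\ge\max(h_k,r_k/2)$. Hence $(\mathcal A_1)$ gives $\|\phi_k\|\le C\beta_k(r_k)$.

Let $\widetilde Y_k=Y_k\mathbf 1\{|Y_k|\le1/h_k\}$. Then
$$\|\widetilde Y_k\phi_k\|\le C\rho^{-2},\qquad\sum_k\mathbb E\|\widetilde Y_k\phi_k\|^2\le C\rho^{-2}P .$$
By (A.5), the centered partial sums of $\widetilde Y_k\phi_k$ ever exceed $\lambda P$ in norm with probability at most
$$2\exp\Big(-\frac{c\lambda^2}{1+\lambda}\rho^2P\Big).$$
This is summable over $\mathcal W$ for $\lambda=C(M+\sqrt M)$, so the Borel–Cantelli lemma applies.

It remains to remove the truncation. Since $\mathbb E|Y_1|^q<\infty$, almost surely $Y_k=\widetilde Y_k$ for large $k$. The other indices contribute at most $C\sum|Y_k-\widetilde Y_k|/h_k$, which is finite and does not depend on $t$.

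Finite variance gives $\mathbb E[|Y_k-\widetilde Y_k|\mid X_k]\le\gamma_kh_k$, with deterministic $\gamma_k\downarrow0$. By (A.1), truncation changes the expectations by at most $Ck_0+C\gamma_{k_0}P$, for every $k_0$. Both corrections are $o(P)$, because $P\to\infty$ along $\mathcal W$. ∎

### Sufficiency in Theorems 3.1 and 3.2

Assume (H1) and (H2), and put $\bar f_n=\mathbb EN_n/\mathbb ED_n$. For $(x,h_n)\in\mathcal T$, (A.2) and (H1) give $|\bar f_n(x)-f(x)|\le CP/Q\le C\rho$. Therefore $|f(z)-\bar f_n(x)|\le C(h_n+|x-z|)$ on $S$, and
$$|\nabla\bar f_n(x)|=\frac{\big|\int(f(z)-\bar f_n(x))\nabla G_n(x-z)\,\mu(dz)\big|}{\mathbb ED_n(x)}\le C.\tag{A.6}$$
We also have $|\mathbb EN_n|\le CQ$ and $|\nabla\mathbb EN_n|+|\nabla\mathbb ED_n|\le CQ/\rho$.

Suppose that $(x,h_n)$ lies within $\rho(t)/4$ of a point $t$ where $\Delta(t)\le\lambda P(t)$, with $\lambda\rho$ small. Since $P\le A\rho Q$, the quotient rule yields
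$$|\widehat f_n(x)-\bar f_n(x)|\le C\lambda\rho,\qquad|\nabla\widehat f_n(x)-\nabla\bar f_n(x)|\le C\lambda .\tag{A.7}$$
Apply Lemma A.2 to a $1/4$-net. Almost surely there is $\rho_0>0$ such that
$$|\widehat f_n(x)-f(x)|\le C\rho,\qquad|\nabla\widehat f_n(x)|\le C\qquad\text{if }(x,h_n)\in\mathcal T,\ \rho\le\rho_0.\tag{A.8}$$

When $\rho(x,h_n)\ge\rho_0$, we have $w_k+|\nabla w_k|\le C(\rho_0)h_k^{m-1}$ for $k\le n$, and $D_n\ge w_1$. Since $\sum(1+|Y_k|)h_k^{m-1}<\infty$ almost surely, both $\widehat f_n$ and its gradient are uniformly bounded in this region, for $x$ in any fixed ball.

This proves (3.4). The convergence is uniform on $V\cap\{\delta\ge r\}$. On $\{\delta\le r\}$, (A.8) bounds $|\widehat f_n-\widehat f_\infty|$ by $C(h_n+r)$ for small $r$ and large $n$. Uniform convergence on $V$ follows.

For Theorem 3.1, we have shown that on any ball, $|\widehat f_\infty-f|/\delta$ and $\nabla\widehat f_\infty$ are bounded outside $S$. If a segment $[x,y]$ avoids $S$, we integrate the gradient along it. If it meets $S$, we use $\delta(x)+\delta(y)\le|x-y|$. Hence $\widehat f_\infty$ is Lipschitz on the ball. ∎

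For Remark 3.1, note that with the Gaussian kernel and $k\ge2$, the ratio $w_k/w_1$ and its gradient are bounded by $C\exp(-ck^{2\alpha}|x|^2)$ outside a fixed ball.

## Appendix B. Proofs of the converse statements

### Necessity of (3.1)

If (3.1) fails, choose $x_j$ with $0<\delta_j=\delta(x_j)\le1$ and $P(x_j)\ge4^j\delta_jQ(x_j)$. Write
$$Z_j=\frac{\widehat f_\infty(x_j)-f(x_j^*)}{\delta_j}=\mathcal L_j(f)+Z_j^0,$$
where $\mathcal L_j$ is linear in $f$ and $Z_j^0$ does not depend on $f$. For $f_j(z)=|z-x_j|$,
$$\mathcal L_j(f_j)=\frac{T_j}{\delta_jD_\infty(x_j)}-1,\qquad T_j=\sum_k|X_k-x_j|\,w_k(x_j).$$
By (A.1) and (A.2), $\mathbb ET_j\asymp P(x_j)\ge c$ and $\operatorname{Var}T_j\le CP(x_j)$. Apply the Paley–Zygmund inequality to $T_j$ and Markov's inequality to $D_\infty(x_j)$. With probability at least some $p_0>0$ independent of $j$, we get $\mathcal L_j(f_j)\ge c4^j-1$.

Now take $f=\sum_j2^{-j}\eta_jf_j$, where the $\eta_j$ are independent random signs, independent of the design and the errors. This function is $1$-Lipschitz. Reversing $\eta_j$ changes $Z_j$ by $2^{1-j}|\mathcal L_j(f_j)|$ in absolute value, so $|Z_j|\ge c2^j-1$ with probability at least $p_0/2$.

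Thus $\sup_j|Z_j|=\infty$ with probability at least $p_0/2$. By Fubini's theorem, this also happens with positive probability for some fixed choice of signs. That contradicts statement 1 of Theorem 3.1. ∎

### Necessity of the integral tests

We may now assume (H1). In Case I (Theorem 3.1), we assume that $\widehat f_\infty$ is almost surely Lipschitz on bounded sets. In Case II (Theorem 3.2), we assume that (3.4) has positive probability. We must prove (H2).

We use three facts about a countable family of sums $\sum_ka_k(t)\eta_k$, where $a(t)\in\ell^2$ and the $\eta_k$ are independent random signs.

- If the supremum of their absolute values is almost surely finite, it is integrable.
- Its expectation does not increase when the $k$th coefficients are multiplied by numbers $\lambda_k\in[0,1]$.
- If $p$ of the vectors $a(t)$ satisfy $\|a(t)\|_\infty\le b$ and have mutual $\ell^2$ distances at least $\gamma$, this expectation is at least
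$$c\min\big(\gamma\sqrt{\log p},\ \gamma^2/b\big).\tag{B.1}$$

The first two are in Ledoux and Talagrand (1991, Chapter 4). The third is the Sudakov minoration for Bernoulli processes (Talagrand 2014, Section 5.3).

Let $(\varepsilon_k')$ be an independent copy of the errors, and put $\theta_k=\mathbf 1\{|\varepsilon_k-\varepsilon_k'|\ge\sigma\}$. Then $\mathbb P(\theta_k=1)>0$.

*Step 1: difference quotients.* Let $t=(x,h)\in\mathcal T$. By (H1), the points $z$ with $h+|x-z|>2A\rho$ contribute at most $P/(2A\rho)\le Q/2$ to $Q$. Hence
$$\rho^{-q}\mu(B(x,2A\rho))\ge P/(2A).$$
Put $n=\lfloor\rho^{-q}\rfloor$ and
$$I_t=\{k:\ n/2<k\le n,\ |X_k-x|\le2A\rho,\ \theta_k=1\}.$$
The size of $I_t$ is binomial with mean at least $cP$. For $k\in I_t$, we have $\rho\le h_k\le4\rho$ and $w_k(x)\ge c/\rho$.

In Case I, define
$$Z(t)=\frac{\widehat f_\infty(x)-f(x^*)}\rho,\qquad a_k(t)=\frac{w_k(x)}{\rho D_\infty(x)}.$$
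In Case II, let $x^+=x+L\rho e$, where $e$ is a unit vector and $L\ge4A$ will be chosen below. We consider only points with $L\rho\le1$ and $[x,x^+]\subset V$, which discards finitely many points of any net. Define
$$Z(t)=\frac{\widehat f_n(x)-\widehat f_n(x^+)}\rho,\qquad a_k(t)=\frac{\mathbf 1\{k\le n\}}\rho\Big(\frac{w_k(x)}{D_n(x)}-\frac{w_k(x^+)}{D_n(x^+)}\Big).$$
In both cases, $Z(t)-\sum_ka_k(t)\varepsilon_k$ depends only on the design.

Let $E_t$ be the event that $|I_t|$ and the values of $D$ appearing in $a_k(t)$ all lie between half and twice their means. These values of $D$ have means comparable to $P/\rho$, and their terms lie in $[0,C/\rho]$. Chernoff's bound gives
$$\mathbb P(E_t^c)\le Ce^{-cP}.\tag{B.2}$$
On $E_t$, we claim that
$$a_k(t)\ge\frac c{\rho P}\quad(k\in I_t),\qquad|a_k(t)|\le\frac{C\beta_k(\rho+|x-X_k|)}P\quad(k\ge1).\tag{B.3}$$
The upper bound uses $|x-X_k|\ge\rho$ in Case I, and $h_k\ge\rho$ for $k\le n$ in Case II. The lower bound is immediate in Case I.

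In Case II, for $k\in I_t$, we have $w_k(x^+)\le CL^{-m}/\rho$. By (A.3) for $Q$, we also have $D_n(x^+)\ge c(1+L)^{-q-1}D_n(x)$. These two constants do not depend on $L$. Since $m>q+1$, we can fix $L$ so that the second ratio in $a_k(t)$ is at most half of the first. This proves (B.3).

*Step 2: separation.* Let $t\ne t'$ belong to a $\Lambda$-net, with $\rho'=\rho(t')\le\rho(t)$, and suppose that $E_t\cap E_{t'}$ occurs. For $k\in I_{t'}$, we have $\rho'+|t-t'|\le C(\rho(t)+|x-X_k|)$. By (B.3) and (A.3),
$$|a_k(t)|\le\frac{C(1+|t-t'|/\rho')^{-m}}{\rho'P(t)}\le\frac{C(1+\Lambda)^{q-m}}{\rho'P(t')}.$$
Fix $\Lambda$ large enough that this is at most $a_k(t')/2$, and fix a $\Lambda$-net $\mathcal W$. Summing over $I_{t'}$ gives
$$\sum_k\theta_k\big(a_k(t)-a_k(t')\big)^2\ge\frac c{\rho'^2P(t')}.\tag{B.4}$$

*Step 3: symmetrization.* Put
$$R=\mathbb E_\eta\sup_{t\in\mathcal W}\Big|\sum_k\theta_ka_k(t)\eta_k\Big|,$$
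where only the signs are averaged. Subtract the versions of $Z(t)$ built from $\varepsilon$ and $\varepsilon'$, which are independent given the design. By symmetry of $\varepsilon_k-\varepsilon_k'$,
$$\sup_{t\in\mathcal W}\Big|\sum_ka_k(t)|\varepsilon_k-\varepsilon_k'|\eta_k\Big|<\infty\tag{B.5}$$
almost surely in Case I, and with positive probability in Case II.

In Case I, the first two facts above give $R<\infty$ almost surely. For each $t$, the Paley–Zygmund and Markov inequalities show that $|I_t|\ge cP$ and $D_\infty(x)\le CQ$ hold together with probability bounded below. On that event, Khintchine's inequality gives $R\ge c(\rho^2P)^{-1/2}$. Consequently $\inf_{\mathcal W}\rho^2P>0$.

In Case II, Lemma A.1 gives $P\ge c\rho^{s-q}$. So in both cases (B.2) is summable over $\mathcal W$, and almost surely $E_t$ occurs for all but finitely many $t$.

In particular, (B.3) shows that $\sup_t|a_k(t)|<\infty$ for each $k$. Given the design and the errors, (B.5) is therefore a tail event in the signs. Kolmogorov's zero–one law and the same two facts give $\mathbb P(R<\infty)>0$ in Case II as well.

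*Step 4: counting.* Fix an outcome for which $R<\infty$ and $E_t$ occurs at every net point with sufficiently small $\rho$. At those points, Khintchine's inequality gives $\rho^2P\ge c/R^2$, and hence
$$\|a(t)\|_\infty\le C/(\rho P)\le CR^2\rho .$$
For large $u$, take any $p$ net points with $\rho^2P\le u$ and $\rho\le u^{-2}$. By (B.1) and (B.4),
$$R\ge c\min\Big(\sqrt{\frac{\log p}u},\ \frac u{R^2}\Big).$$
Thus $\log p\le CR^2u$ for large $u$. At most $Cu^{2d+2}$ net points have $\rho>u^{-2}$. The number of net points with $\rho^2P\le u$, which is deterministic, therefore grows at most exponentially in $u$. This implies (H2), and Lemma A.1 completes the proofs of Theorems 3.1 and 3.2. ∎

## Appendix C. Proofs of the limit laws at the edge

Subtracting a constant, assume that $f(0)=0$. Write $N,D$ for $N_\infty,D_\infty$, and $\bar N,\bar D$ for their expectations. Derivatives are taken in $x$ and evaluated at $x=-\delta$, with $\delta$ small.

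For a smooth, rapidly decreasing $\psi$ on $[0,\infty)$ and $r>0$,
$$\sum_{k\ge1}\psi(r/h_k)=qr^{-q}\int_0^\infty u^{q-1}\psi(u)\,du+O(1),\tag{C.1}$$
since the difference between the sum and the corresponding integral is bounded by the total variation of $\psi$. Taking $\psi=uK(u)$ and $\psi=u^2K'(u)$ gives
$$G_\infty(r)=q\kappa r^{-q-1}+O(r^{-1}),\qquad G_\infty'(r)=-q(q+1)\kappa r^{-q-2}+O(r^{-2}).\tag{C.2}$$

**Proof of Theorem 3.3(i).** Let $j\in\{0,1\}$ and $p>s+j$. Integration by parts and dominated convergence give
$$\int_{[0,\infty)}\frac{z^j\,\mu(dz)}{(z+\delta)^p}\sim bs\,\mathrm B(s+j,p-s-j)\,\delta^{s+j-p},\tag{C.3}$$
where $\mathrm B$ is the beta function. The part of $S$ to the left of $-r_0$ contributes $O(1)$ to $\bar N$, $\bar D$ and their derivatives. The remainders in (C.2) contribute terms smaller than the corresponding integrals (C.3) by a factor $O(\delta^{q-s})$. Using $f(z)=f'(0)z+o(z)$, we obtain
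$$\bar D\sim q\kappa bs\,\mathrm B(s,q+1-s)\,\delta^{s-q-1},\qquad\frac{\delta\bar D'}{\bar D}\to q+1-s,$$
$$\frac{\bar N}{\delta\bar D}\to\frac{sf'(0)}{q-s},\qquad\frac{\bar N'}{\bar D}\to sf'(0).$$
It follows that
$$\bar f_\infty^{\,\prime}(-\delta)\to\Big(s-\frac{s(q+1-s)}{q-s}\Big)f'(0)=-\frac{\alpha s}{1-\alpha s}f'(0).$$

By (C.3), $P\asymp\delta Q\asymp\delta^{s-q}$ at these points. Since $q>s+2$, Lemma A.2 applies, for every $M>0$, to the points $(-(4/5)^i,0)$ with $i$ large. Their neighborhoods of radius $\rho/4$ cover a left neighborhood of the origin. Letting $M\downarrow0$ along a sequence and using (A.7) gives $\widehat f_\infty^{\,\prime}(-\delta)-\bar f_\infty^{\,\prime}(-\delta)\to0$ almost surely. ∎

**Proof of Theorem 3.3(ii).** Here $s=1$, $b=g(0)$ and $3<q<5$. Inserting $g(z)=g(0)+O(z)$ and $f(z)=f'(0)z+O(z^2)$ in the preceding integrals gives
$$\bar D\sim\kappa g(0)\delta^{-q},\qquad\bar f_\infty^{\,\prime}(-\delta)=-\frac\alpha{1-\alpha}f'(0)+O(\delta).$$

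Split $N=N^f+N^\varepsilon$ into its signal and noise parts, and put $\omega=\delta^{(q-1)/2}$. By (A.1) and the bound $|f(z)|\le C|z+\delta|$ on $S$, each of
$$D,\quad\delta D',\quad N^f/\delta,\quad(N^f)',\quad N^\varepsilon,\quad\delta(N^\varepsilon)'$$
has standard deviation $O(\omega\bar D)$. Thus $(N^f/D)'=\bar f_\infty^{\,\prime}+O_{\mathbb P}(\omega)$, while $D/\bar D\to1$ and $\delta D'/D\to q$ in probability. Both $\omega$ and $\delta$ are $o(\delta^{(q-3)/2})$. Therefore
$$\widehat f_\infty^{\,\prime}(-\delta)+\frac\alpha{1-\alpha}f'(0)=\frac1{\bar D}\sum_k\varepsilon_kv_k+o_{\mathbb P}\big(\delta^{(q-3)/2}\big),\qquad v_k=w_k'-\frac q\delta w_k.\tag{C.4}$$

For $X_k\ge0$, put $r=X_k+\delta$ and $u=r/h_k$. Then
$$v_k=-r^{-2}\big(u^2K'(u)+q(r/\delta)\,uK(u)\big).$$
Expand the square, apply (C.1), and use $2\int_0^\infty u^{q+2}KK'=-(q+2)J_0$. With $r=\delta y$, this gives
$$\sum_k\mathbb Ev_k^2\sim\frac{qg(0)}{\delta^{q+3}}\int_1^\infty\frac{J_1-q(q+2)J_0y+q^2J_0y^2}{y^{q+4}}\,dy=\frac{g(0)\kappa^2\tau^2}{\delta^{q+3}}.$$
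The numerator of the integrand equals $\int_0^\infty u^{q+1}(uK'+qyK)^2du$, so $\tau^2>0$.

Finally, $|v_k|\le C\delta^{-2}$ and $\mathbb E|\varepsilon_1|^3<\infty$. The Lyapunov ratio of the independent centered variables $\varepsilon_kv_k$ is therefore $O(\delta^{(q-1)/2})$, which tends to zero. The central limit theorem and (C.4) complete the proof. ∎
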